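\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{\textbf{How rational does non-commitment look? Revealed preference
with CRRA utility and a declining discount rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a consumer who cannot commit obeys the axioms of
revealed preference. We study the linear equilibrium strategies of Ekeland and
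Lazrak, with constant relative risk aversion $\gamma$, a non-increasing
discount rate $\rho(t)$, and arbitrary continuous paths of interest rates. Set
$\beta=\exp(-\int_0^\infty(\rho(t)-\rho(\infty))dt)$. The weak axiom (no cycle
of length two) holds if and only if $\gamma=1$ or
$\beta\geq\max(1/2,1-\gamma/2)$, whatever the shape of $\rho$. Cycles of some
length exist unless $\gamma=1$ or $\rho$ is constant. We find the sharp
threshold for the length of cycles produced by small perturbations, and we show
that, for fixed $\gamma\neq1$, the shortest cycle of any kind has length of
order $1/(1-\beta)$. When the weak axiom holds, the decentralized Ramsey model
has at most one equilibrium in linear strategies.
\end{abstract}

\section{Introduction}

This paper deals with the observable consequences of non-commitment. Its
setting is the consumption-saving problem of Ekeland and Lazrak \cite{EL},
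where the decision-maker at time $t$ would like to solve:
\begin{align*}
&\max\int_t^\infty h(s-t)u(c(s))\,ds\\
&\frac{dk}{ds}=w(s)+r(s)k(s)-c(s)
\end{align*}
Here $c$ is consumption, $k$ capital, $w$ the wage and $r$ the interest rate.
Utility is CRRA: $u'(c)=c^{-\gamma}$, with $\gamma>0$.

Throughout the paper, the discount function $h$ is positive and continuously
differentiable, with $h(0)=1$ and $h(\infty)=0$, and the discount rate
$\rho=-h'/h$ is \emph{non-increasing}, with limit $\rho_\infty\geq0$. We set:
\[
\beta=\lim_{t\to\infty}e^{\rho_\infty t}h(t)
=\exp\Big(-\int_0^\infty(\rho(t)-\rho_\infty)\,dt\Big)\in[0,1]
\]
This number measures the accumulated bias towards the present. It equals $1$
exactly when the discount rate is constant.

When $\beta<1$, successive decision-makers disagree. Ekeland and Lazrak define
the equilibria of the game between them, and exhibit equilibria in which a
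fraction $\lambda(t)$ of total wealth is consumed at time $t$. These linear
equilibria are the only ones we consider. A path of interest rates is a price
system for dated consumption, so they define a demand. Which axioms of consumer
theory does this demand satisfy? Suppose an observer sees the consumption path
chosen on each of $n$ budgets. How large must $n$ be before he can rule out the
maximization of \emph{any} monotone preference, separable or not?

In section \ref{sec:def} we make the question precise, and in section
\ref{sec:main} we answer it. With logarithmic utility or a constant discount
rate, no number of observations is enough. Otherwise, two well-chosen
observations are enough if and only if:
\[
\beta<\max\Big(\frac12,\,1-\frac\gamma2\Big)
\]
No other feature of $h$ matters. At or above this threshold the consumer obeys
the weak axiom, but her revealed preference has longer cycles. Small
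perturbations of a consumption path produce cycles of length $n$ when:
\[
\sin\frac\pi n<\frac{|1-\gamma|(1-\beta)}{\gamma\beta+\beta-1}
\]
and never do when the strict inequality is reversed. Large perturbations can
shorten the cycles by at most a factor depending on $\gamma$.

Section \ref{sec:ex} applies these results to examples from \cite{EL}. Section
\ref{sec:ramsey} derives uniqueness results for the propensity to consume and
for the decentralized Ramsey model, and section \ref{sec:concl} concludes. The
longer proofs are in the appendices.

Ekeland and Lazrak close their paper by asking whether equilibrium and optimal
behaviour can be told apart from the one trajectory that is observed. We allow
several trajectories, and a much wider alternative. Barro \cite{Barro} showed
that the logarithmic consumer behaves as if her discount rate were constant, and
Luttmer and Mariotti \cite{LM} computed the prices which support a given
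consumption process in discrete time. That sophisticated plans need not maximize
a preference is an old theme; see Blackorby \textit{et al} \cite{BNPR}. The
closest recent work is by Blow, Browning and Crawford \cite{BBC} and by Echenique
and Tserenjigmid \cite{ET}. They ask which data can be explained by \emph{some}
time-inconsistent consumer, in the quasi-hyperbolic model or in an abstract model
of choice. We fix the consumer, and determine which axioms hold for \emph{all}
the data she can generate. To our knowledge, the thresholds above are new.

Several of our tools are classical. Cycles are the test of Afriat
\cite{Afriat}, and their product form for homothetic demand is in Varian
\cite{Varian}. Gale \cite{Gale} showed that the weak axiom does not exclude
longer cycles. Kihlstrom, Mas-Colell and Sonnenschein \cite{KMS} related the weak
axiom to the sign of the Slutsky matrix, and Shafer \cite{Shafer} related the
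length of cycles to its asymmetry. The angle $\pi/n$ comes from Asplund's
criterion \cite{Asplund} for a linear map to be $n$-monotone. The main work here
is a sharp estimate of the Slutsky form, valid along every consumption path and
for every declining discount rate with $\beta>1/2$ (Proposition \ref{prop:key}).

\section{Revealed preference cycles: definition\label{sec:def}}

We shall use the notations:
\[
\theta=1-\gamma,\qquad b=1-\beta,\qquad \ell=2\beta-1,\qquad
H(t)=e^{\rho_\infty t}h(t)
\]
The function $H$ is log-convex, hence convex, and decreases from $1$ to $\beta$.

Let $r$ be continuous, of any sign, and set $p(t)=\exp(-\int_0^tr)$. Let
$\lambda$ be a positive continuous solution of:
\begin{equation}
\lambda(t)^{-\gamma}=\int_t^\infty\lambda(s)^{\theta}
\exp\Big[-\theta\int_t^s(\lambda-r)\Big]h(s-t)\,ds\tag{R}\label{R}
\end{equation}
It is shown in \cite[section 4.1]{EL} that consuming the fraction $\lambda(t)$
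of total wealth (capital plus the present value of wages) is then an equilibrium
strategy. If initial total wealth is $W\in(0,\infty)$, the resulting consumption
path is given by:
\begin{equation}
pc=W\mu,\qquad\text{where}\quad \mu=\lambda X,\quad
X(t)=\exp\Big(-\int_0^t\lambda\Big)\label{demand}
\end{equation}
Any pair $(p,c)$ obtained in this way is called an \emph{observation}. If
(\ref{R}) has several solutions, all of them are allowed.

It is easier to start from $c$ than from $p$. A \emph{plan} is a positive
continuous function $c$ with $\int_0^\infty hc^\theta<\infty$. To a plan we
associate:
\begin{gather*}
U(t)=e^{-\rho_\infty t}c(t)^\theta,\qquad
V(t)=\int_t^\infty H(s-t)U(s)\,ds,\qquad\lambda=\frac UV,\\
\varrho(t)=-\frac1{V(t)}\int_t^\infty H'(s-t)U(s)\,ds,\qquad
\Lambda(t)=\int_0^t\varrho
\end{gather*}
and we define $X$ and $\mu$ from $\lambda$ as in (\ref{demand}). Note that
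$\rho_\infty+\varrho$ is the effective discount rate of \cite{EL}.

\begin{lemma}
For every plan, $\mu$ is a probability density, and:
\begin{equation}
X=\frac{Ve^{-\Lambda}}{V(0)},\qquad\mu=\frac{Ue^{-\Lambda}}{V(0)}\label{mu}
\end{equation}
The observations are exactly the pairs $(p,c)$ where $c$ is a $C^1$ plan and $p$
is the multiple of $\mu/c$ with $p(0)=1$.
\end{lemma}

\begin{proof}
Log-convexity gives $H(s-t)\leq H(s)/H(t)$. Since $|H'|\leq\rho(0)H$, it follows
that $V$ is finite and $C^1$, with $V'=(\varrho-\lambda)V$. This gives
(\ref{mu}). It also follows that $\lambda\geq HU/\int_t^\infty HU$, whose
integral diverges, so that $X(\infty)=0$ and $\int\mu=1$.

If (\ref{demand}) holds, then
$c(s)/c(t)=(\lambda(s)/\lambda(t))\exp\int_t^s(r-\lambda)$, and (\ref{R}) is
equivalent to $\lambda=U/V$. So an observed $c$ is a plan, and it is $C^1$
because $c^\gamma=We^{-\rho_\infty t}X/(pV)$. Conversely, given a $C^1$ plan,
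define $p$ and $W$ by (\ref{demand}) and $p(0)=1$. Then $r=-p'/p$ is continuous
and (\ref{R}) holds.
\end{proof}

\begin{definition}
Observations $(p_j,c_j)$, $j\in\mathbb Z/n\mathbb Z$, form a \textbf{cycle of
length $n$} if $\int p_jc_{j+1}\leq\int p_jc_j$ for every $j$, with at least one
strict inequality. We denote by $N\in\{2,3,\dots,\infty\}$ the least length of a
cycle. The \textbf{weak axiom} holds if $N>2$.
\end{definition}

A consumer who maximizes a complete and transitive preference, and who strictly
prefers $ac$ to $c$ when $a>1$, never produces a cycle.

The \emph{index} of $n$ plans is:
\[
\cR(c_1,\dots,c_n)=\sum_j\ln\int\mu_j\frac{c_{j+1}}{c_j}\in(-\infty,+\infty]
\]
For observations, the $j$-th integral is $\int p_jc_{j+1}/\int p_jc_j$, so a
cycle has negative index. Multiplying $c_j$ by a constant changes neither $p_j$,
nor $\mu_j$, nor $\cR$. If $\cR<0$, the constants can be chosen to make all $n$
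terms equal. Hence \emph{there is a cycle of length $n$ if and only if some $n$
plans of class $C^1$ have negative index.}

\begin{definition}
There are \textbf{local cycles of length $n$} if there are a $C^1$ plan $\bar c$
and a date $T$ with the following property. For every $\varepsilon>0$, there are
$C^1$ functions $x_1,\dots,x_n$, vanishing on $[T,\infty)$, such that
$|x_j|\leq\varepsilon$ and $\cR(\bar ce^{x_1},\dots,\bar ce^{x_n})<0$.
\end{definition}

\section{Characterization and existence of cycles\label{sec:main}}

\subsection{The weak axiom}

\begin{theorem}\label{th:weak}
The weak axiom holds if and only if $\gamma=1$ or:
\begin{equation}
\beta\geq\max\Big(\frac12,\,1-\frac\gamma2\Big)\tag{WA}\label{WA}
\end{equation}
When it fails, there are local cycles of length $2$ around an observation with a
constant interest rate.
\end{theorem}

The proof is given in Appendix \ref{app:weak}. The intuition for the number
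$1/2$ is the following. If $U$ decays slowly, the remaining budget shrinks at the
rate $\lambda$, while the remaining utility shrinks only at a rate close to
$\beta\lambda$. A disturbance whose variance, weighted by expenditure, is finite
may grow almost like $e^{\lambda t/2}$. When $\beta<1/2$, a remote disturbance
of small variance can therefore have a large effect on saving today.

\subsection{Longer cycles}

\begin{theorem}\label{th:local}
Assume $\gamma\neq1$, $\beta<1$ and (\ref{WA}). Define $\alpha\in(0,\pi/2]$ by:
\[
\sin\alpha=\frac{|1-\gamma|(1-\beta)}{\gamma\beta+\beta-1}
\]
If $n>\pi/\alpha$, there are local cycles of length $n$ around an observation
with a constant interest rate. If $n<\pi/\alpha$, there are no local cycles of
length $n$ around any plan.
\end{theorem}

In particular, $N=3$ when $\alpha>\pi/3$. The next result makes no restriction
on the distance between observations.

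\begin{theorem}\label{th:global}
If $\gamma=1$ or $\beta=1$, then $N=\infty$. In all other cases:
\[
\frac{\min(1,\gamma)}{20(1-\beta)}<N\leq2+\frac{\pi\gamma}{|1-\gamma|(1-\beta)}
\]
\end{theorem}

These two theorems are proved in Appendices \ref{app:local} and
\ref{app:global}.

\subsection{The Slutsky form}

We shall also need plans with a finite horizon $T$. These are positive continuous
functions on $[0,T]$. All definitions are unchanged, except that integrals stop
at $T$. Formula (\ref{mu}) still holds, and $X(T)=0$. The map
$\ln U\mapsto\varrho$ is then $C^1$ from $C[0,T]$ to itself. Indeed, after
division by $T-t$, the numerator and the denominator of $\varrho$ are bounded
linear images of $U$ in $C[0,T]$, and the denominator is positive. By (\ref{mu}),
the map $\ln U\mapsto\mu$ is $C^1$ as well.

Fix a plan with horizon $T\leq\infty$. Variances, covariances and the $L^2$ norm
$\|\cdot\|$ are taken with respect to $\mu$. For bounded continuous complex
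functions $y,\tilde y$, set:
\begin{gather*}
Py(t)=\frac1{V(t)}\int_t^TH(s-t)U(s)y(s)\,ds,\qquad
Qy(t)=\frac1{X(t)}\int_t^T\mu y,\\
F(y,\tilde y)=\int\mu\,(y-Py)\,\overline{(\tilde y-Q\tilde y)},\qquad
\cS=\Cov-\theta F
\end{gather*}
Thus $P$ averages the future with utility weights, and $Q$ with expenditure
weights. All forms are linear in the first argument and antilinear in the second.
We call $\cS$ the \emph{Slutsky form}; it is written in terms of quantities, with
the sign that makes it non-negative for a utility maximizer.

\begin{lemma}\label{lem:form}
We have $\Cov(y,\tilde y)=\int\mu(y-Qy)\overline{(\tilde y-Q\tilde y)}$. Assume
moreover that $y,\tilde y$ are real, and that they vanish for large $t$ if
$T=\infty$. Then $F(y,\tilde y)$ is the derivative at $\varepsilon=0$ of
$\int\mu\tilde y$, when $U$ is replaced by $Ue^{\varepsilon y}$.
\end{lemma}

\begin{proof}
Since $(Qy)'=-\lambda(y-Qy)$, we have $(X|Qy|^2)'=\mu(|y-Qy|^2-|y|^2)$.
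Integrating and polarizing gives the first formula, which is the identity of Efron
and Johnstone \cite{EJ}. The variation of $\ln\lambda$ is $y-Py$, so that of
$\ln\mu$ is $y-Py-\int_0^t\lambda(y-Py)$. Multiply by $\mu\tilde y$, integrate,
and apply Fubini's theorem.
\end{proof}

If $\beta=1$, then $P=Q$ and $F=\Cov$. Otherwise we have the following estimate,
proved in Appendix \ref{app:key}.

\begin{proposition}\label{prop:key}
Assume $1/2<\beta<1$. For every plan with horizon $T\leq\infty$, every bounded
continuous $y$, and every real $\omega$ with $\omega^2\leq\ell$:
\begin{equation}
\re\big[(\ell+\ii\omega)^2F(y,y)\big]\leq(\ell-\omega^2)\Var y\label{key}
\end{equation}
\end{proposition}

Taking $\omega=0$, and then adding the inequalities for $\omega=\pm\sqrt\ell$, we
get:
\begin{equation}
0\leq\re F(y,y)\leq\ell^{-1}\Var y\label{real}
\end{equation}

\section{Examples\label{sec:ex}}

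In this section, $\gamma\neq1$.

\subsection{A mixture of exponential discount functions}

Let $h(t)=\beta e^{-\rho_1t}+(1-\beta)e^{-\rho_2t}$, with $0<\rho_1<\rho_2$ and
$0<\beta<1$. The weight $\beta$ is the number defined in the introduction, so the
two rates play no role in our thresholds. For $\gamma>1$, the weak axiom holds
exactly when the patient component has at least half of the weight. For
$\gamma=2$ and $\beta=0.7$, we find $\sin\alpha=3/11$, and the shortest local
cycle has length $12$. For $\gamma=2$ and $\beta=0.9$, it has length $54$.

\subsection{General hyperbolic discount function}

Let $h(t)=(1+a_1t)^{-a_2}e^{-\rho_\infty t}$, with $a_1,a_2>0$. Then $\beta=0$,
and the weak axiom fails, however small $a_1$ and $a_2$ may be.

\subsection{Knife-edge case}

Assume $\int h<\infty$. At the interest rate $r=1/\int h$, constant consumption
is an equilibrium, with $\lambda=r$. As noted in \cite{EL}, an exponential
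discounter would follow the same path. Nevertheless, Lemma \ref{lem:remote} below
(with $\delta=\rho_\infty$) gives local cycles of length $2$ around it as soon as
$r>2\rho_\infty$.

\section{Uniqueness in the decentralized Ramsey problem\label{sec:ramsey}}

Assumption $A$ of \cite{EL} requires that (\ref{R}) have a solution. Equations of
this type can have several; see \cite{EP}. The next result covers all positive
continuous solutions, with no condition on their behaviour at infinity.

\begin{corollary}
Assume $\beta\geq1/2$ and $\gamma>2(1-\beta)$. For every continuous $r$, equation
(\ref{R}) has at most one positive continuous solution.
\end{corollary}

\begin{proof}
For $\gamma=1$, equation (\ref{R}) gives $\lambda$ explicitly. Let $\gamma\neq1$.
Two solutions give two observations with the same prices, hence with index $0$.
Set $y=\ln(U_2/U_1)$ and:
\[
\phi(s)=\ln\int\mu_1e^{sy}+\ln\int\mu_2e^{-sy}
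\]
Then $\phi(0)=\phi(1/\theta)=0$. If $y$ is not constant, H\"older's inequality
gives $\phi(1/\theta')<0$ whenever $\theta'/\theta>1$. Now $\mu_j$ depends only
on $U_j$. So $\phi(1/\theta')$ is the index of the two plans
$(e^{\rho_\infty t}U_j)^{1/\theta'}$ for a consumer with risk aversion
$1-\theta'$. For $\theta'$ close to $\theta$, that consumer satisfies (\ref{WA}),
which contradicts Theorem \ref{th:weak}. So $y$ is constant, and
$\lambda_1=\lambda_2$.
\end{proof}

Now let the production function $f(t,k)$ be $C^1$, and strictly concave in $k>0$.
A \emph{decentralized equilibrium in linear strategies} is a path $(k,c)$, with
$k>0$, $k(0)=k_0$ and $k'=f(t,k)-c$, which has the following property. At the
prices $r=\partial f/\partial k$ and $w=f-rk$ that it generates, the pair $(p,c)$
is an observation with wealth $W=k_0+\int_0^\infty pw$.

\begin{corollary}
Assume $\gamma=1$ or (\ref{WA}). For every $k_0>0$, there is at most one
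decentralized equilibrium in linear strategies.
\end{corollary}

\begin{proof}
This is Wald's classical argument. Take two distinct equilibria, so that
$k_1\not\equiv k_2$. Strict concavity gives
$(p_1k_2)'\leq p_1(w_1-c_2)$, with strict inequality wherever $k_1\neq k_2$.
Integrating, and using $p_1k_2\geq0$, we get $\int p_1c_2<W_1=\int p_1c_1$.
Exchanging the indices yields a cycle of length $2$, contrary to Theorem
\ref{th:weak}.
\end{proof}

Neither stationarity nor convergence to a steady state is assumed. This is in
contrast with the indeterminacy which \cite{EL} points to in the centralized
problem.

\section{Conclusion\label{sec:concl}}

For linear equilibria with CRRA utility and a declining discount rate, a single
number $\beta$ decides, together with $\gamma$, whether the weak axiom holds. It
also fixes the threshold for the length of local cycles. A mild bias can be
detected by revealed preference when $\gamma\neq1$, but only through a long chain
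of comparisons.

Some questions remain. We have not settled the case where $n$ is exactly
$\pi/\alpha$ in Theorem \ref{th:local}, except for $n=2$. When
$\alpha\leq\pi/3$, we do not know whether distant observations can form a shorter
cycle than neighbouring ones. Some of our cycles use negative interest rates, and
a lower bound on $r$ might change the thresholds. Finally, the discontinuous
discount function of \cite{EL} is not convex, and is not covered by our method.

\appendix

\section{Proof of Proposition \ref{prop:key}\label{app:key}}

\subsection{Preliminaries}

The idea is to write $H$ as an average of discount functions for which the
present ends at the next point of a fixed calendar. Since $H$ is convex, it has
P\'olya's representation:
\[
H(t)=\beta+\int_{(0,\infty)}(1-t/L)_+\,L\,dH'(L)
\]
where the measure $L\,dH'(L)$ has mass $b$. Now $(1-t/L)_+$ is the probability
that a grid of mesh $L$, shifted uniformly at random, misses a given interval of
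length $t$. So there is a measure $\nu$ of mass $b$ on the set of grids $\xi$
such that:
\begin{equation}
V=\beta S+\int S_\xi\,d\nu,\qquad S(t)=\int_t^TU,\qquad
S_\xi(t)=\int_t^{\tau_\xi(t)}U\label{grid}
\end{equation}
where $\tau_\xi(t)$ is the first point of $\xi\cup\{T\}$ after $t$. Note that
$S\leq V/\beta<\infty$. Set $m=V/S$, $m_\xi=S_\xi/S\in[0,1]$ and
$\eta=m-\beta$. Then $\beta\leq m\leq1$, and:
\[
\int m_\xi\,d\nu=\eta,\qquad\int(1-m_\xi)\,d\nu=1-m=b-\eta,\qquad
2m-1=\ell+2\eta
\]

Let $A(t)$ and $A_\xi(t)$ be the averages of $y$, with weight $U$, over $[t,T)$
and $[t,\tau_\xi(t))$. Given a complex constant $\kappa$, set:
\[
v=y-Qy,\qquad\zeta=Qy-A,\qquad\Delta=v-(\kappa-1)\zeta,\qquad
E_\xi=A+\kappa\zeta-A_\xi
\]
These functions are bounded, uniformly in $\xi$. Since
$mPy=\beta A+\int m_\xi A_\xi\,d\nu$:
\begin{equation}
y-Py=v+\zeta-\frac\eta m\kappa\zeta+\frac1m\int m_\xi E_\xi\,d\nu\label{Py}
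\end{equation}

We have $X'=-\lambda X$, $S'=-\lambda mS$ and $A'=-\lambda m(v+\zeta)$, whence:
\[
\zeta'=\lambda\big(m\zeta-(1-m)v\big),\qquad
(A+\kappa\zeta)'=-\lambda\big(m\Delta+\kappa(1-m)v\big)
\]
Between the points of $\xi$, we also have $S_\xi'=-U$ and
$S_\xi A_\xi'=-U(\Delta+E_\xi)$. It follows that $(X|\zeta|^2)'=\mu D$ and,
between the points of $\xi$, that $(Xm_\xi|E_\xi|^2)'=\mu D_\xi$, where:
\begin{align*}
D&=(2m-1)|\zeta|^2-2(1-m)\re(\zeta\bar v)\\
D_\xi&=(1-m_\xi)\,m\big[|E_\xi|^2+2\re(\Delta\bar E_\xi)\big]
+m_\xi\big[(2m-1)|E_\xi|^2-2(1-m)\re(\kappa v\bar E_\xi)\big]
\end{align*}
The function $Xm_\xi|E_\xi|^2$ is non-negative, and it tends to $0$ at the right
end of each of the intervals into which $\xi$ cuts $[0,T)$. Therefore:
\begin{equation}
\int\mu D=-|\zeta(0)|^2,\qquad
\int\mu D_\xi\leq-m_\xi(0)|E_\xi(0)|^2\label{diss}
\end{equation}

\subsection{A pointwise inequality}

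Set $a=\ell+\ii\omega$, and choose $\kappa=(1+\ii\omega)/(2b)=1+a/(2b)$. We shall
show that, at every time:
\[
I:=(\ell-\omega^2)|v|^2-\re\big[a^2(y-Py)\bar v\big]+\frac{|a|^2}{2b}D
+\frac{|a|^2}{2\beta^2}\int D_\xi\,d\nu\geq0
\]
Integrating against $\mu$, and using (\ref{diss}) and $\|v\|^2=\Var y$, will then
give (\ref{key}).

Substitute (\ref{Py}), and write $I=I_1+I_2$, where $I_2$ collects the terms
containing some $E_\xi$. Set $Z=a\zeta/(2b)$, so that $\Delta=v-Z$. Since
$\ell-\omega^2-\re a^2=2b\ell$:
\begin{align*}
I_1&=2b\ell|v|^2-2b\re(aZ\bar v)+\frac\eta m\re\big[a(1+\ii\omega)Z\bar v\big]\\
&\qquad+2b(\ell+2\eta)|Z|^2-2(b-\eta)\re(\bar aZ\bar v)
\end{align*}
We have $a(1+\ii\omega)=\ell-\omega^2+2\ii\beta\omega$. Setting
$G=2\ell+(\ell-\omega^2)/m$, we get:
\begin{equation}
I_1=2b\ell|\Delta|^2+\eta\Big\{4b|Z|^2
+\re\Big[\Big(G-2\ii\omega\frac\eta m\Big)Z\bar v\Big]\Big\}\label{I1}
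\end{equation}

The remaining terms are:
\begin{align*}
I_2&=\frac{|a|^2m}{2\beta^2}\int(1-m_\xi)
\big[|E_\xi|^2+2\re(\Delta\bar E_\xi)\big]d\nu\\
&\qquad+\int m_\xi\Big[\frac{|a|^2(2m-1)}{2\beta^2}|E_\xi|^2
-\re\Big(\frac{\bar aB}{2\beta}v\bar E_\xi\Big)\Big]d\nu
\end{align*}
where $B=\frac{1-m}{b\beta}a(1+\ii\omega)+\frac{2\beta}m\bar a$. Completing both
squares:
\begin{equation}
I_2\geq-\frac{|a|^2m(1-m)}{2\beta^2}|\Delta|^2
-\eta\,\frac{|B|^2}{8(\ell+2\eta)}|v|^2\label{I2}
\end{equation}

We now estimate the coefficients. From $1/2<\beta\leq m\leq1$ and
$\omega^2\leq\ell$, we get:
\[
\eta\leq bm,\qquad m(1-m)=b\beta-\eta(\ell+\eta),\qquad
|a|^2\leq2\beta\ell,\qquad2\ell\leq G\leq4\ell-2\omega^2
\]
The third relation shows that $|a|^2m/(2\beta^2)\leq2\ell$. So the total
coefficient of $|\Delta|^2$ in (\ref{I1}) and (\ref{I2}) is at least
$2b\ell-2\ell(1-m)=2\ell\eta$. The first two relations give:
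\[
0\leq\re B=\frac{1-m}{b\beta}(\ell-\omega^2)+\frac{2\beta\ell}m\leq G,\qquad
|\im B|=2|\omega|\frac{\eta(\ell+\eta)}{bm}\leq2|\omega|(\ell+\eta)
\]
Since $\ell+\eta\leq1$, it follows that
$|B|^2/(8(\ell+2\eta))\leq G^2/(8\ell)+\omega^2/2$. Altogether:
\[
I\geq\eta\Big\{2\ell|\Delta|^2+G\re(Z\bar v)+4b|Z|^2-2b|\omega||Z||v|
-\Big(\frac{G^2}{8\ell}+\frac{\omega^2}2\Big)|v|^2\Big\}
\]
As $Z=v-\Delta$, the first two terms add up to at least $(G-G^2/(8\ell))|v|^2$.
The next two add up to at least $-b\omega^2|v|^2/4$. Hence:
\[
I\geq\eta|v|^2\Big\{\frac{G(4\ell-G)}{4\ell}
-\Big(\frac12+\frac b4\Big)\omega^2\Big\}
\]
The bounds on $G$ give $G(4\ell-G)\geq4\ell\omega^2$, so that $I\geq0$. Q.E.D.

\section{Proof of Theorem \ref{th:weak}\label{app:weak}}

\subsection{Preliminaries}

\begin{lemma}\label{lem:trunc}
If $\cR\geq0$ for all $n$-tuples of plans with a common finite horizon, then
there is no cycle of length $n$.
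\end{lemma}

\begin{proof}
Restrict a plan to $[0,T]$, and mark the new quantities with a superscript $T$.
The number $\varrho(t)$ is the average over $[t,\infty)$ of the non-increasing
function $s\mapsto\rho(s-t)-\rho_\infty$, with weight $H(s-t)U(s)$. The number
$\varrho^T(t)$ is the same average over $[t,T]$. So $\varrho^T\geq\varrho$, and
(\ref{mu}) gives $\mu^T\leq\mu V(0)/V^T(0)$. Since $V^T(0)\to V(0)$, we get
$\cR\geq\limsup_T\cR^T\geq0$.
\end{proof}

\begin{lemma}\label{lem:exp}
Fix an infinite-horizon plan $\bar c$, a date $T$ and an integer $n$. If the
$x_j$ are continuous, vanish on $[T,\infty)$, and satisfy
$|x_j|\leq\varepsilon$, then, as $\varepsilon\to0$:
\[
\cR(\bar ce^{x_1},\dots,\bar ce^{x_n})=\sum_j\cS(x_j,x_j-x_{j+1})
+O(\varepsilon)\sum_j\Var(x_{j+1}-x_j)
\]
uniformly in the $x_j$, all forms being computed at $\bar c$.
\end{lemma}

\begin{proof}
Since $\mu$ gives positive mass to $[T,\infty)$, the variance of a function
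vanishing there is comparable to its squared norm in $L^2(0,T)$. For a plan
$\bar ce^x$ with $|x|\leq\varepsilon$, the functions $U,V,X,\mu$ are, on $[0,T]$,
equal to $1+O(\varepsilon)$ times those of $\bar c$. So the forms $F$ and $\Cov$
at that plan are within $O(\varepsilon)$ of those at $\bar c$, as bounded forms
on $L^2(0,T)$.

Set $d_j=x_{j+1}-x_j$, and write $\simeq$ for equality up to
$O(\varepsilon)\sum\Var d_j$. Taylor's formula gives
$\cR\simeq\sum\int\mu_jd_j+\frac12\sum\Var d_j$. Using $\sum d_j=0$, and Lemma
\ref{lem:form} along the segment from $x_1$ to $x_j$:
\[
\sum\int\mu_jd_j=\sum\int(\mu_j-\mu_1)d_j\simeq\theta\sum F(x_j-x_1,d_j)
=\theta\sum F(x_j,d_j)
\]
Finally, $\frac12\sum\Var d_j=-\sum\Cov(x_j,d_j)$.
\end{proof}

A \emph{test function} is a complex $C^1$ function which vanishes for large $t$.
Suppose that $\re\cS(y,y)<0$ for some test function $y$. Then $\cS(x,x)<0$ for
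$x=\re y$ or for $x=\im y$. Lemma \ref{lem:exp}, with $x_1=0$ and
$x_2=\varepsilon x$, then gives local cycles of length $2$.

\subsection{Necessary condition}

Let $\gamma\neq1$. We use the plans with $U(t)=e^{-\delta t}$. For these,
$\lambda$ is constant and $\mu=\lambda e^{-\lambda t}$, so the interest rate is
constant. For $\delta>0$, we have:
\[
m:=\frac\delta\lambda=\int_0^\infty H(s/\delta)e^{-s}ds\geq\beta,\qquad
m\to\beta\text{ when }\delta\to0
\]
The case $\beta<1/2$ is therefore settled by the following lemma.

\begin{lemma}\label{lem:remote}
Let $\gamma\neq1$. Around a plan with $U=e^{-\delta t}$ and
$0\leq\delta<\lambda/2$, there are local cycles of length $2$.
\end{lemma}

\begin{proof}
Measure time in units of $1/\lambda$. Then $\mu=e^{-t}$, and $P$ is a convolution
with the probability density $H(s/\lambda)e^{-ms}$, where
$m=\delta/\lambda<1/2$. Take a smooth $\varphi\geq0$, not identically zero, with
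support in $(0,1)$. For $L>1$, set:
\[
y_0(t)=\varphi(t)+\int_t^\infty\varphi,\qquad y_L(t)=e^{L/2}\varphi(t-L)
\]
Then $y_0-Qy_0=\varphi$. So, for some $C_0>0$:
\[
F(y_L,y_0)=-\int e^{-t}\varphi\,Py_L
\leq-C_0\,H\big((L+1)/\lambda\big)e^{(1/2-m)L}
\]
This tends to $-\infty$ with $L$, because $H'/H\to0$. On the other hand,
$e^{-t}|y_L-Qy_L|=O(e^{-L/2})$ uniformly in $t$, and
$\int|y_L-Py_L|\,dt=O(e^{L/2})$. So $F(y_0,y_L)$ and $F(y_L,y_L)$ stay bounded,
and so does $\Var(y_0\pm y_L)$. For the appropriate sign and large $L$, the test
function $y=y_0\pm y_L$ satisfies $\cS(y,y)<0$.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $\gamma\neq1$ and $1/2\leq\beta<1$. The ratios $\cS(y,y)/\Var y$, for test
functions $y\neq0$ and plans with $U=e^{-\delta t}$, come arbitrarily close to
every point of:
\[
\Omega=\Big\{\gamma-\frac{\theta b}{\beta-z}\ :\ \re z<\frac12\Big\}
\]
If $\beta>1/2$, this is the open disc with centre $(\gamma\beta-b)/\ell$ and
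radius $|\theta|b/\ell$. If $\beta=1/2$, it is the open half-plane to the right
of $\gamma$ when $\gamma>1$, and to the left of $\gamma$ when $\gamma<1$.
\end{lemma}

\begin{proof}
Let $y=e^{z\lambda t}$, with $\re z<1/2$ and $z\neq0$. Then:
\[
Qy=\frac y{1-z},\qquad Py=y\int_0^\infty H(s/\lambda)e^{-(m-z)s}ds
\]
When $\delta\to0$, we have $\lambda\to0$, and the last integral tends to
$\beta/(\beta-z)$. So $F(y,y)/\|y-Qy\|^2$ tends to
$(1-z)/(\beta-z)=1+b/(\beta-z)$. For fixed $\delta$, the functions $P|y|$ and
$Q|y|$ are multiples of $|y|\in L^2(\mu)$. By dominated convergence, cutting $y$
off smoothly at a large time changes this ratio as little as we wish. The
description of $\Omega$ follows from the fact that $z\mapsto1/(\beta-z)$ maps
$\{\re z<1/2\}$ onto the disc with diameter $(0,2/\ell)$, or onto the right
half-plane if $\ell=0$.
\end{proof}

If $\beta\geq1/2$ and (\ref{WA}) fails, then $\gamma<2b\leq1$. In that case
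$\Omega$ contains negative numbers: this is clear for $\beta=1/2$, and for
$\beta>1/2$ the leftmost point of its boundary is $(\gamma-2b)/\ell$. So there
are local cycles of length $2$.

\subsection{Sufficient condition}

By Lemma \ref{lem:trunc}, we may take the horizon finite. We first check that
$\cS(x,x)\geq0$ for every plan and every real $x$. This is obvious if $\gamma=1$
or $\beta=1$. Otherwise, (\ref{WA}) says that $\ell\geq0$ and $\theta\leq\ell$.
If $\ell>0$, the claim follows from (\ref{real}). If $\ell=0$, then $\theta<0$,
and we get $F(x,x)\geq0$ by applying (\ref{real}) to
$(1-\varepsilon)H+\varepsilon$ and letting $\varepsilon\to0$.

Take two plans $c_0,c_1$, and scale $c_1$ so that $\int\mu_0c_1/c_0=1$. Set:
\[
c_s=(1-s)c_0+sc_1,\qquad x_s=\frac{c_1-c_0}{c_s},\qquad\phi(s)=\int\mu_sx_s
\]
Then $\phi(0)=0$, and Lemma \ref{lem:form} gives:
\[
\phi'(s)=\theta F(x_s,x_s)-\int\mu_sx_s^2=-\cS(x_s,x_s)-\phi(s)^2\leq0
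\]
the forms being computed at $c_s$. So $\phi(1)=1-\int\mu_1c_0/c_1\leq0$, which
means that $\cR(c_0,c_1)\geq0$. Q.E.D.

\section{Proof of Theorem \ref{th:local}\label{app:local}}

Under (\ref{WA}), the numbers $\gamma\beta-b+\theta b=\gamma\ell$ and
$\gamma\beta-b-\theta b=\ell-\theta$ are non-negative. So $\alpha$ is well
defined. It is less than $\pi/2$ exactly when both are positive, and then:
\[
\tan\alpha=\frac{|\theta|b}{\sqrt{\gamma\ell(\ell-\theta)}}
\]

Expand real functions $x_j$ as $x_j=\sum_{q=0}^{n-1}e^{2\pi\ii jq/n}y_q$, and
write $\cS(y_q,y_q)=R_qe^{\ii\psi_q}$, with $R_q\geq0$. By orthogonality:
\begin{align}
\sum_j\cS(x_j,x_j-x_{j+1})
&=n\re\sum_q\big(1-e^{-2\pi\ii q/n}\big)\cS(y_q,y_q)\nonumber\\
&=2n\sum_{q=1}^{n-1}R_q\sin\frac{\pi q}n\,
\sin\Big(\frac{\pi q}n-\psi_q\Big)\label{dft}
\end{align}

Assume $n>\pi/\alpha$, so that $n\geq3$. The arguments of the points of $\Omega$
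fill the interval $(-\alpha,\alpha)$. By Lemma \ref{lem:disc}, there are a plan
with constant interest rate and a test function $y$ such that $\cS(y,y)$ is
non-zero, with argument in $(\pi/n,\alpha)$. Take $y_1=\varepsilon y$,
$y_{n-1}=\varepsilon\bar y$, and all other $y_q$ equal to $0$. The two non-zero
terms in (\ref{dft}) are equal and negative, and Lemma \ref{lem:exp} gives local
cycles.

Assume now $2\leq n<\pi/\alpha$, so that $\ell>0$ and $\theta<\ell$, and take any
plan. Choose $\omega^2=\ell(\ell-\theta)/\gamma$. Then:
\[
\ell-\omega^2=2b\ell/\gamma>0,\qquad\ell^2-\omega^2=\theta(\ell-\omega^2)
\]
Applied with both signs of $\omega$, inequality (\ref{key}) becomes
$\gamma|\omega||\im F(y,y)|\leq b\re\cS(y,y)$, that is:
\[
|\im\cS(y,y)|\leq\tan\alpha\,\re\cS(y,y)
\]
So we may take $|\psi_q|\leq\alpha<\pi/n$. Moreover, (\ref{real}) gives
$R_q\geq\min(1,1-\theta/\ell)\Var y_q$. Since
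$\sum_j\Var(x_{j+1}-x_j)\leq4n\sum_{q\geq1}\Var y_q$, the sum (\ref{dft}) is at
least a fixed positive multiple of $\sum_j\Var(x_{j+1}-x_j)$. By Lemma
\ref{lem:exp}, the index is non-negative for small $\varepsilon$. Q.E.D.

\section{Proof of Theorem \ref{th:global}\label{app:global}}

The upper bound follows from Theorems \ref{th:weak} and \ref{th:local}, since
$\alpha\geq\sin\alpha\geq|\theta|b/\gamma$. For the other statements, Lemma
\ref{lem:trunc} allows us to work with a finite horizon $T$. If $\gamma=1$, all
plans have the same $\mu$, and $\cR\geq0$ by Jensen's inequality. So let
$\gamma\neq1$. We must show that $\cR\geq0$ whenever $n\geq2$ and
$20bn\leq\min(1,\gamma)$. Note that this implies $b\leq1/40$.

\subsection{Reduction to an entropy inequality}

Write $K(\mu,\tilde\mu)=\int\mu\ln(\mu/\tilde\mu)$. We shall prove that, for any
$n$ plans:
\begin{equation}
\sum_j\int\mu_j(\Lambda_{j+1}-\Lambda_j)\leq20\,bn\sum_jK(\mu_j,\mu_{j+1})
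\label{ent}
\end{equation}
This will be enough. Indeed, by (\ref{mu}), up to constants whose sum is zero:
\[
\theta\ln\frac{c_{j+1}}{c_j}=\ln\frac{\mu_{j+1}}{\mu_j}+\Lambda_{j+1}-\Lambda_j
\]
If $\gamma>1$, Jensen's inequality gives:
\[
|\theta|\cR\geq\sum_jK(\mu_j,\mu_{j+1})-\sum_j\int\mu_j(\Lambda_{j+1}-\Lambda_j)
\]
which is non-negative by (\ref{ent}). If $\gamma<1$, we use Jensen's inequality
in the form $\ln\int\mu_je^x\geq\int\mu_{j+1}x-K(\mu_{j+1},\mu_j)$, and get:
\[
\theta\cR\geq\gamma\sum_jK(\mu_{j+1},\mu_j)
-\sum_j\int\mu_{j+1}(\Lambda_j-\Lambda_{j+1})
\]
which is non-negative by (\ref{ent}) applied to the plans in reverse order.

If $b=0$, then $\Lambda=0$ and (\ref{ent}) is trivial. From now on,
$0<b\leq1/40$.

\subsection{The effective discount as a function of expenditure}

Perturb $\ln U$ in a real direction $y$. Let $\dot\Lambda$ be the variation of
$\Lambda$, and $g=y-Py(0)-\dot\Lambda$ that of $\ln\mu$. We claim that:
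\begin{equation}
\|\dot\Lambda\|\leq5b\|g\|\label{lip}
\end{equation}
Set $\|x\|_*^2=\|x\|^2+x(0)^2$. By Lemma \ref{lem:form}, for every real
$\tilde y$:
\[
\int\mu\dot\Lambda\tilde y=\int\mu(Py-Qy)(\tilde y-Q\tilde y)
-(Py-Qy)(0)\int\mu\tilde y
\]
Since $\|\tilde y\|^2=\|\tilde y-Q\tilde y\|^2+(\int\mu\tilde y)^2$, it follows
that $\|\dot\Lambda\|\leq\|Qy-Py\|_*$.

We use the preliminaries of Appendix \ref{app:key}, with $\kappa=1$. Then
$\Delta=v$, and:
\[
D\geq\ell\zeta^2-2b|v\zeta|,\qquad D_\xi\geq\ell E_\xi^2-2|vE_\xi|,\qquad
Qy-Py=\frac1m\Big(\beta\zeta+\int m_\xi E_\xi\,d\nu\Big)
\]
From (\ref{diss}), we get $\|\zeta\|_*\leq2b\|v\|/\ell$ and
$\|m_\xi E_\xi\|_*\leq2\|v\|/\ell$. Hence:
\[
\|\dot\Lambda\|\leq\frac{2b}\ell\Big(1+\frac1\beta\Big)\|v\|\leq4.3\,b\|v\|
\]
As $\|v\|=(\Var y)^{1/2}\leq\|g\|+\|\dot\Lambda\|$, this proves (\ref{lip}).

Consider now the $C^1$ map $\Psi:\ln U\mapsto\ln U-\Lambda$, from $C[0,T]$ to
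itself. Since $0\leq\varrho\leq\rho(0)$, the functions $\Lambda$ stay in a
compact set, so $\Psi$ is proper. Its derivative $y\mapsto y-\dot\Lambda$ is the
identity minus a compact operator. This derivative is injective: if
$y=\dot\Lambda$, then $g$ is a constant with mean zero, and (\ref{lip}) gives
$y=0$. By the Fredholm alternative, it is invertible. A proper $C^1$ map between
Banach spaces, whose derivative is everywhere invertible, is a diffeomorphism
(the Hadamard--Caccioppoli theorem; see \cite[chapter 3]{AP}).

We have $\Psi(\ln U)=\ln\mu+\ln V(0)$, and $\Psi$ commutes with the addition of
constants. So every positive continuous density $\mu$ on $[0,T]$ comes from a
plan, and $\Lambda$ is a $C^1$ function of $\mu$.

\subsection{Proof of the entropy inequality}

For $0\leq s\leq1$, set $\mu_{j,s}=(1-s)\mu_j+s\mu_{j+1}$, and let
$\Lambda_{j,s}$ be the corresponding function $\Lambda$. Set:
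\[
J_j(s)=\int\frac{(\mu_{j+1}-\mu_j)^2}{\mu_{j,s}},\qquad
d_j^2=\int\big(\sqrt{\mu_{j+1}}-\sqrt{\mu_j}\big)^2,\qquad
K_j=K(\mu_j,\mu_{j+1})
\]
By (\ref{lip}), the norm of $\partial_s\Lambda_{j,s}$ in $L^2(\mu_{j,s})$ is at
most $5b\sqrt{J_j(s)}$. We also have:
\[
\int_0^1sJ_j(s)\,ds=K_j,\qquad J_j(s)\leq\frac{d_j^2}{s(1-s)},\qquad
d_j^2\leq K_j
\]
The first relation is a direct integration. The second follows from
$s(1-s)(\sqrt{\mu_j}+\sqrt{\mu_{j+1}})^2\leq\mu_{j,s}$, and the third from
$\ln x\leq2(\sqrt x-1)$.

Let $\mu_*=\min_j\mu_j$. Around a cycle, the oscillation is at most half of the
total variation, so that:
\[
0\leq\frac{\mu_{j,s}-\mu_*}{\sqrt{\mu_{j,s}}}
\leq2\big(\sqrt{\mu_{j,s}}-\sqrt{\mu_*}\big)
\leq\sum_q\big|\sqrt{\mu_{q+1}}-\sqrt{\mu_q}\big|
\]
The right-hand side has norm at most $\sum_qd_q$ in $L^2(0,T)$.

The left-hand side of (\ref{ent}) is
$\sum_j\int_0^1\int\mu_j\,\partial_s\Lambda_{j,s}\,dt\,ds$. In it, we substitute:
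\[
\mu_j=\mu_*+(\mu_{j,s}-\mu_*)-s(\mu_{j+1}-\mu_j)
\]
The contribution of $\mu_*$ telescopes to zero. By the Cauchy--Schwarz
inequality, that of the second term is at most:
\[
5b\Big(\sum_qd_q\Big)\sum_j\int_0^1\sqrt{J_j(s)}\,ds
\leq5\pi b\Big(\sum_jd_j\Big)^2\leq5\pi bn\sum_jK_j
\]
That of the third term is at most $5b\sum_j\int_0^1sJ_j(s)\,ds=5b\sum_jK_j$.
Since $\pi n+1\leq4n$ for $n\geq2$, inequality (\ref{ent}) follows. Q.E.D.

\end{document}
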